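\documentclass[final]{siamltex}

\usepackage{amssymb,amsmath}
\newcommand{\R}{{\mathbf R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{{\cal D}}
\newcommand{\gl}{\mathfrak{gl}}
\def\Sh{\mathop{\rm Sh}\nolimits}
\def\GL{\mathop{\rm GL}\nolimits}
\def\Aut{\mathop{\rm Aut}\nolimits}
\def\gr{\mathop{\rm gr}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}

\begin{document}

\title{When does a reachable set keep its shape?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all controllable time-invariant linear systems whose reachable sets at different times are linear images of one another. The control ranges over an arbitrary centrally symmetric convex body. These systems are exactly the products of Brunovsky systems, each modified by an exponential change of time and a group of symmetries of its control set. For every other system of this class, the shape of the reachable set leaves each of its values, including the limit at time zero, at least at a power rate. It therefore takes each value only finitely often in bounded time.
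\end{abstract}

\begin{keywords}
Linear control system, reachable set, Banach--Mazur distance, Brunovsky form.
\end{keywords}

\begin{AMS}
93B03, 93B10, 52A20
\end{AMS}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{REACHABLE SETS OF CONSTANT SHAPE}{REACHABLE SETS OF CONSTANT SHAPE}

\section{Problem statement}
Let $\D(T)$ be the set of states that the system
\begin{equation}\label{syst}
\dot x=Ax+Bu,\quad x\in \V=\R^n,\quad u\in U\subset\R^m,
\end{equation}
can reach from the origin at time $T$. Here $U=-U$ is a convex body, with no regularity assumptions. Except in the last section, the system is time-invariant and controllable. The shape of a body is its class modulo invertible linear maps. Goncharova and Ovseevich \cite{GO} showed that, as $T\to0$, the shape of $\D(T)$ tends to a limit $\Sh_0$ with error $O(T)$. Their argument compares \eqref{syst} with its Brunovsky form \cite{Brun}, whose reachable sets have the same shape at all times. We ask the converse question. \emph{Which reachable sets keep the shape they were born with? And can a shape that has begun to change ever come to rest?}

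Brunovsky systems are not the only examples. Take $\dot x_1=x_1+u$, $\dot x_2=2x_2+u$, $|u|\le1$. The familiar substitution $\tau=e^t-1$ turns $(e^t,e^{2t})\,dt$ into $(1,1+\tau)\,d\tau$, so $\D(T)$ is a linear image of a reachable set of the double integrator. Next, if $B=1$, $U$ is a ball and $A$ is skew-symmetric, then every $\D(T)$ is a ball. Finally, one can form products of examples.

We prove that these three constructions give everything, and that in all other cases the shape never stops, not even to infinite order at a single instant. In particular, outside an explicit list of systems, the upper bound of \cite{GO} is accompanied by a lower bound $cT^k$. The large-time behavior of shapes is a separate subject, treated in \cite{ovs}.

The closest rigidity result known to us is due to Quan, Wang, Wang and Yan \cite{QWWY}. For a Euclidean ball $U$, and $A$ without unstable eigenvalues, they show that the minimum time function is radial exactly when $BB^*$ and $A+A^*$ are scalar. There both the control set and the reachable sets are prescribed to be balls, while we prescribe neither. Symmetries of reachable sets, for control sets with countably many extreme points, were studied by Chukwu \cite{Chukwu}. The recovery of a system from the reachable sets themselves is considered in \cite{HO} for $\ell_p$ constraints, and in \cite{SDO} for a single input in discrete time.

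\section{Shapes of reachable sets}\label{shapes}
We use the metric of \cite{GO,ovs}. For convex bodies $\Omega_1,\Omega_2\subset\V$ symmetric about the origin, put $\rho(\Omega_1,\Omega_2)=\log (t_1t_2)$, where $t_1,t_2\ge1$ are the least numbers with $\Omega_2\subset t_1\Omega_1$ and $\Omega_1\subset t_2\Omega_2$. The shape $\Sh\Omega$ is the $\GL(\V)$-orbit of $\Omega$, and
$$\rho(\Sh\Omega_1,\Sh\Omega_2)=\min_{g\in\GL(\V)}\rho(g\Omega_1,\Omega_2).$$

Let $h_Q$ denote the support function of a compact convex set $Q\subset\V$. The group $\GL(\V)$ and its Lie algebra act on functions, and on tempered distributions, on $\V^*$ by
$$(g\cdot f)(\xi)=f(g^*\xi),\qquad L_Xf=\frac{d}{dt}\Big|_{t=0}e^{tX}\cdot f=\langle\xi,X\nabla f\rangle .$$
Thus $g\cdot h_Q=h_{gQ}$, $\;g\cdot L_Xf=L_{gXg^{-1}}(g\cdot f)$, and $[L_X,L_Y]=L_{[X,Y]}$. The equation $L_Xh_Q=0$ means that $e^{tX}Q=Q$ for all $t$.

A \emph{moment} is a functional $\mu(f)=\int f(\xi)p(\xi)e^{-|\xi|^2}d\xi$, where $p$ is a polynomial. Moments separate tempered distributions. If $f$ is a support function, then
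\begin{equation}\label{moment}
\mu(g\cdot f)=|\det g|^{-1}\int f(\eta)\,p(g^{*-1}\eta)\,e^{-|g^{*-1}\eta|^2}d\eta
\end{equation}
is a real analytic function of $g\in\GL(\V)$, whether or not $f$ is smooth.

The reachable sets depend only on the pair $(A,P)$, where $P=BU$, and we often refer to this pair as the system. We write $\W=B\R^m$ for the span of $P$, and $h=h_P$. Then
$$\D(T)=\int_0^Te^{tA}P\,dt,\qquad h_{\D(T)}=\int_0^Te^{tA}\cdot h\,dt .$$
A gauge transformation replaces $(A,P)$ by $(C^{-1}AC,C^{-1}P)$ and does not change shapes. We put $S(T)=\Sh\D(T)$ for $T>0$, and $S(0)=\Sh_0$.

\section{Main result: Autonomous case}
Consider a decomposition
$$\V=\V_1\oplus\dots\oplus\V_r,\qquad \V_1=\W,$$
and let $E$ act on $\V_k$ as multiplication by $k$. If an operator $N$ satisfies $N\V_k=\V_{k+1}$ for all $k$, where $\V_{r+1}=0$, we call $(N,P)$ a \emph{Brunovsky system}. In a suitable basis it consists of chains of integrators. We call $(A,P)$ a \emph{twisted Brunovsky system} if, for some such decomposition and some such $N$,
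\begin{equation}\label{twist}
A=N+\lambda E+K,\qquad [K,E]=[K,N]=0,\qquad e^{tK}P=P\ \mbox{ for all }t,
\end{equation}
where $\lambda\in\R$. A system is the \emph{product} of systems $(A^{(j)},P^{(j)})$ in spaces $\V^{(j)}$ if $\V=\bigoplus\V^{(j)}$, $A=\bigoplus A^{(j)}$ and $P=\sum P^{(j)}$.

\begin{theorem}\label{thmain}
Let system \eqref{syst} be time-invariant and controllable, and let $U=-U$ be a convex body.

{\rm (a)} The shape $S(T)$ is constant if and only if the system is a product of twisted Brunovsky systems.

{\rm (b)} If it is not such a product, then for every $T_0\ge0$ there are $c>0$ and an integer $k\ge1$ such that
\begin{equation}\label{lower}
\rho(S(T),S(T_0))\ge c\,|T-T_0|^k\quad\mbox{for all $T\ge0$ close to }T_0 .
\end{equation}
In particular, each shape occurs only finitely often in any bounded time interval.
\end{theorem}

\noindent So infinitely many repetitions of one shape in bounded time already force the form \eqref{twist} on each factor. The numbers $\lambda$ may differ between factors.

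\begin{corollary}\label{cor}
Under the assumptions of Theorem {\rm\ref{thmain}} the following hold.

{\rm (i)} Let $\kappa_1,\kappa_2,\dots$ be the Brunovsky indices. If the shape is constant, then the real parts of the eigenvalues of $A$ form progressions $\lambda_j,2\lambda_j,\dots,\kappa_j\lambda_j$, one for each index.

{\rm (ii)} For $m=1$ the shape is constant if and only if the eigenvalues of $A$ are $\lambda,2\lambda,\dots,n\lambda$ for some real $\lambda$.

{\rm (iii)} The set $\D(T)$ is an ellipsoid for infinitely many $T$ in a bounded interval if and only if $P$ is an $n$-dimensional ellipsoid and $A=\lambda+K$, where $\lambda\in\R$ and $e^{tK}P=P$ for all $t$.
\end{corollary}

\noindent Part (iii) extends the description of radial minimum time functions in \cite{QWWY}.

The proof of the theorem uses five lemmas. The first separates constant shapes from moving ones by analyticity. For a constant shape, differentiation in $T$ puts a whole curve of linear images of $h$ into a finite-dimensional space. The second and third lemmas describe such curves. The last two apply this description to the reachable set of a Brunovsky system.

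\subsection{Constant and moving shapes}
Let $(N,P)$ be a Brunovsky system, and put
$$\Omega=\int_0^1e^{tN}P\,dt,\qquad H=h_\Omega .$$
We have $[E,N]=N$ and $\tau^EP=\tau P$, so that $\int_0^\tau e^{tN}P\,dt=\tau^E\Omega$ for $\tau>0$. Differentiating this identity at $\tau=1$, and integrating $\frac d{dt}e^{tN}\cdot h$ over $[0,1]$, we get
\begin{equation}\label{ends}
L_EH=e^N\cdot h,\qquad L_NH=e^N\cdot h-h .
\end{equation}

Suppose that $A$ is given by \eqref{twist}, and let $\tau(t)=\int_0^te^{\lambda s}ds$. Differentiation shows that $e^{tA}=e^{\tau(t)N}e^{\lambda tE}e^{tK}$. Hence $e^{tA}P=\dot\tau\, e^{\tau N}P$ and $\D(T)=\tau(T)^E\Omega$. The reachable set of a product is the product of the reachable sets. This proves the ``if'' part of Theorem \ref{thmain}(a).

Now let $(A,P)$ be any controllable system. Choose subspaces $\V_k$ with
$$\V_1\oplus\dots\oplus\V_k=\W+A\W+\dots+A^{k-1}\W,$$
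and let $N|_{\V_k}$ be the $\V_{k+1}$-component of $A|_{\V_k}$. Then $(N,P)$ is a Brunovsky system. The operator $A_T=T\,T^{-E}A\,T^E$ is a polynomial in $T$ with $A_0=N$, and
\begin{equation}\label{rescale}
T^{-E}\D(T)=\Omega(T),\qquad\mbox{where}\quad \Omega(T)=\int_0^1e^{tA_T}P\,dt .
\end{equation}
Thus $\Omega(0)=\Omega$, and $S(T)=\Sh\Omega(T)$ for all $T\ge0$. This is a form of the limit theorem of \cite{GO}. The next lemma applies with $M(T,t)=e^{tA_T}|_\W$.

\begin{lemma}\label{alt}
Let $P=-P$ be a convex body in a space $\W$, and let $M(T,t):\W\to\V$ be injective linear maps, analytic on $[0,\infty)\times[0,1]$. Suppose that $\Omega(T)=\int_0^1M(T,t)P\,dt$ is a body for all $T\ge0$, and put $S(T)=\Sh\Omega(T)$. If $S$ is not constant, then \eqref{lower} holds at every $T_0\ge0$. If $S$ is constant, then $\Omega(T)=R(T)\Omega(0)$ for small $T\ge0$, where $R(T)\in\GL(\V)$ is analytic and $R(0)=1$.
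\end{lemma}

\begin{proof}
Put $H_T=h_{\Omega(T)}$. An injective map $M$ close to a given one $M_0$ can be written as $gM_0$, with $g\in\GL(\V)$ analytic in $M$. So, by \eqref{moment}, every moment of $H_T$ is analytic in $T$.

Fix $T_0$ and put $f=H_{T_0}$. The compact group $\Aut\Omega(T_0)$ of linear symmetries has Lie algebra $\{X:L_Xf=0\}$. Let $\mathfrak m$ be a complement to it in $\gl(\V)$, of dimension $d$. Choose moments $\vec\mu=(\mu_1,\dots,\mu_d)$ for which $Z\mapsto\vec\mu(L_Zf)$ is an isomorphism $\mathfrak m\to\R^d$. Then $\Psi(Z)=\vec\mu(e^Z\cdot f)$ is an analytic diffeomorphism near $0\in\mathfrak m$. The curve $Z(T)=\Psi^{-1}(\vec\mu(H_T))$ is analytic on an interval $I$ around $T_0$, and $Z(T_0)=0$.

Let $\delta(T)=\rho(S(T),S(T_0))$, and choose $g_T$ with $\rho(g_T\Omega(T_0),\Omega(T))=\delta(T)$. As $T\to T_0$, the bodies $g_T\Omega(T_0)$ tend to $\Omega(T_0)$, so $g_T$ approaches $\Aut\Omega(T_0)$. Multiplying on the right by a symmetry, we may assume that $g_T=e^{Z'(T)}$, where $Z'(T)\in\mathfrak m$ tends to zero. We have
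$$|H_T(\xi)-(e^{Z'(T)}\cdot f)(\xi)|\le O(\delta(T))\,|\xi| .$$
Applying $\vec\mu$ gives $Z'(T)-Z(T)=O(\delta(T))$. Therefore, for every moment $\mu$,
$$\mu\bigl(H_T-e^{Z(T)}\cdot f\bigr)=O(\delta(T)).$$
The left side is analytic on $I$. If it vanishes identically for all $\mu$, then $\Omega(T)=e^{Z(T)}\Omega(T_0)$ on $I$, and we call $T_0$ a rest point. Otherwise, for some $\mu$, it has a zero of finite order at $T_0$, and \eqref{lower} follows.

Suppose that a rest point exists. The maximal interval around it on which $S$ is constant is closed and has positive length. Inequality \eqref{lower} fails at each of its points, so they are all rest points. Hence this interval is also open in $[0,\infty)$, and $S$ is constant. Conversely, if $S$ is constant, then $0$ is a rest point, and we take $R=e^Z$.
\end{proof}

It remains to prove the ``only if'' part of Theorem \ref{thmain}(a). Part (b) will then follow from Lemma \ref{alt} and the continuity of $S$.

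\subsection{Linear images with a finite-dimensional span}
We need the following case of Gabber's theorem \cite{Gabber}.

\begin{quote}
Let $\mathfrak l$ be a finite-dimensional real Lie algebra, and let $\cal M$ be an $\mathfrak l$-module generated by a finite-dimensional subspace $F$. Filter $\cal M$ by the spaces ${\cal M}_k$ spanned by the elements $Y_1\cdots Y_jf$, where $j\le k$, $Y_i\in\mathfrak l$, $f\in F$. Let $J$ be the radical of the annihilator of $\gr{\cal M}$ in the symmetric algebra of $\mathfrak l$. Then $J$ is closed under the Poisson bracket. In particular, $J\cap\mathfrak l$ is a Lie subalgebra.
\end{quote}

\noindent The idea of deducing finite-dimensionality from this theorem goes back to Fernando \cite{Fern}. The lemma below concerns an equation of Levi-Civita type (cf.\ \cite{AS}) in which the transformations need not form a group.

For a finite-dimensional space $F$ of tempered distributions on $\V^*$, let $G(F)$ be the identity component of its stabilizer in $\GL(\V)$. This is a closed subgroup, with Lie algebra $\mathfrak g(F)=\{Y:L_YF\subset F\}$. In what follows, all curves are defined and analytic on an interval $0\le s<s_0$.

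\begin{lemma}\label{finite}
Let $q(s)\in\GL(\V)$ be a curve with $q(0)=1$, and suppose that the functions $f_s=q(s)\cdot h$ span a finite-dimensional space $F$. Then there is a finite-dimensional space $F'\supset F$ with the following properties:

{\rm (i)} if a curve $Y(s)\in\gl(\V)$ satisfies $L_{Y(s)}f_s\in F$ for all $s$, then it lies in $\mathfrak g(F')$;

{\rm (ii)} the curve $q(s)$ lies in $G(F')$.
\end{lemma}

\begin{proof}
Every linear functional on $F$ is the restriction of a moment, so its value at $f_s$ is analytic in $s$. Hence the $f_s$ with $s$ in any subinterval still span $F$.

Let $\mathfrak l\subset\gl(\V)$ be the Lie algebra generated by the values of all curves as in (i), and let $\cal M$ be the $\mathfrak l$-module generated by $F$. The module $\gr\cal M$ is generated by its degree zero part $F$. For each curve as in (i), we have $Y(s)f_s=0$ in $\gr\cal M$.

Let $\mathfrak p$ be a prime ideal containing the annihilator of $\gr\cal M$. Suppose that $Y(s)\notin\mathfrak p$ for some $s$. Since $\mathfrak p\cap\mathfrak l$ is a linear subspace, the same is true on a subinterval. Choose $s_1,\dots,s_d$ there so that $f_{s_1},\dots,f_{s_d}$ span $F$. The commutative product $Y(s_1)\cdots Y(s_d)$ kills each $f_{s_j}$, hence all of $\gr\cal M$. So it belongs to $\mathfrak p$, although none of its factors does. This contradiction shows that $Y(s)\in J$ for all $s$.

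By Gabber's theorem, $\mathfrak l\subset J$. Thus all monomials of sufficiently high degree annihilate $\gr\cal M$, and $F'=\cal M$ is finite-dimensional. This proves (i). The curve $Y=\dot qq^{-1}$ satisfies $L_{Y(s)}f_s=\frac d{ds}f_s\in F$, so (ii) follows from (i).
\end{proof}

Call a symmetric compact convex set \emph{indecomposable} if it is not the sum of two nonzero such sets with linearly independent spans. By induction on the dimension, we can write
$$P=P_1+\dots+P_l,\qquad \W=\W_1\oplus\dots\oplus\W_l,$$
where each $P_i$ is indecomposable and spans $\W_i$. We fix such a decomposition and put $h_i=h_{P_i}$.

\begin{lemma}\label{similar}
If a finite-dimensional space $F$ contains $h$, then $G(F)$ preserves each $\W_i$ and acts on it by similarities of some Euclidean structure.
\end{lemma}

\begin{proof}
Let $Y\in\mathfrak g(F)$. The functions $e^{tY}\cdot h$ span a finite-dimensional space $F_Y$ of Lipschitz functions vanishing at the origin. In particular, $\varphi_\xi(t)=h(e^{tY^*}\xi)$ is an exponential polynomial for every $\xi$.

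\emph{Step 1: $Y\W_i\subset\W_i$.} At $t=0$ the function $h_i(e^{tY^*}\xi)$ has the same one-sided derivatives as the convex function $h_i(\xi+tY^*\xi)$. So the jump of its derivative is nonnegative. These jumps add up to zero because $\varphi_\xi$ is smooth, and hence each is zero. For $\xi\in\W_i^\perp$ the $i$th jump equals $2h_i(Y^*\xi)$. Thus $Y^*\W_i^\perp\subset\W_i^\perp$, as required.

We can now regard the elements of $F_Y$ as functions on $\W^*=\bigoplus\W_i^*$ and restrict them to one summand. So, in the next two steps, we assume that $\V=\W=\W_i$. Then $h$ is a norm and $P$ is indecomposable.

\emph{Step 2: all eigenvalues of $Y$ have the same real part.} Let $\W=\bigoplus\W^\nu$ and $F_Y=\bigoplus F^\nu$ be the decompositions according to the real parts $\nu$ of the eigenvalues of $Y$ and of $L_Y$. For $f\in F^\nu$, the Lipschitz constant of $e^{tY}\cdot f$ is $O((1+|t|)^de^{\nu t})$ on the whole real line, for some $d$. If $f$ is differentiable at $\xi$, then $e^{tY}\nabla f(\xi)$ is the gradient of $e^{tY}\cdot f$ at $e^{-tY^*}\xi$, so it obeys the same bound. Hence $\nabla f(\xi)\in\W^\nu$. It follows that $f$ depends only on the component $\xi^\nu$ of $\xi$ in the dual decomposition of $\W^*$.

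Expanding $h$ along the spaces $F^\nu$, we obtain $h(\xi)=\sum_\nu h(\xi^\nu)$. This says that $P$ is the sum of its projections to the $\W^\nu$. Since $P$ is indecomposable, $\W=\W^\nu$ for a single $\nu$, and then $h\in F^\nu$.

\emph{Step 3: the operator $K=Y-\nu$ is semisimple.} Otherwise, a Jordan chain of length two gives a real vector $\xi$ for which $\psi(t)=h(e^{tK^*}\xi)$ lies between two positive multiples of $|t|$ for large $|t|$. Since $h\in F^\nu$, we have $\psi(t)=\sum_{j\le d}t^ja_j(t)$, where the $a_j$ are real trigonometric sums and $a_d\ne0$. Such sums are almost periodic, so each has the same set of limit values at $+\infty$ as at $-\infty$, namely the closure of its range. The growth of $\psi$ therefore forces $d=1$. But then the limit values of $a_1$ are positive at $+\infty$ and negative at $-\infty$, which is impossible.

\emph{Step 4.} The traceless parts $K$ of the operators $Y|_{\W_i}$, $Y\in\mathfrak g(F)$, form a Lie algebra. By Steps 2 and 3, its elements are semisimple with imaginary spectrum. So the invariant form $-\tr K^2$ is positive definite, and the algebra is the sum of its center and a compact semisimple algebra. The center generates a product of finitely many bounded one-parameter groups. The semisimple part generates a compact group, by Weyl's theorem. The connected group generated by all the $K$ is therefore bounded, and it preserves a Euclidean structure.
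\end{proof}

The rotations allowed by Lemma \ref{similar} need not preserve $P_i$. For example, the rotations of a planar body with support function $1+\varepsilon\cos4\theta$ span a three-dimensional space. To exclude them, we must use the dynamics once more.

\subsection{The reachable set of a Brunovsky system}
In the next two lemmas, $(N,P)$ is any Brunovsky system, and $\Omega$ and $H$ are as in \eqref{ends}.

\begin{lemma}\label{rigid}
Let $a\in\{0,1\}$. Suppose that curves $q(s)\in\GL(\V)$ and $X(s)\in\gl(\V)$ satisfy $q(0)=1$ and
\begin{equation}\label{key}
e^{aN}q(s)\cdot h=L_{X(s)}H .
\end{equation}
Then $q(s)P_i=\beta_i(s)P_i$ for some numbers $\beta_i(s)>0$.
\end{lemma}

\begin{proof}
The right side of \eqref{key} stays in a space of dimension at most $n^2$, so Lemma \ref{finite} applies to $q$. It shows that the functions $q(s)^{-1}\cdot h$ also span a finite-dimensional space. By Lemma \ref{similar}, $q(s)\W=\W$. Put $\bar q=q|_\W$, and let $\bar h$ be the support function of $P$ regarded as a norm on $\W^*$.

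We first restrict \eqref{key} to $\W^*$. Its left side $f$ is continuous. Hence the identity of distributions $e^{tX}\cdot H-H=\int_0^te^{\sigma X}\cdot f\,d\sigma$ holds pointwise. Since $H$ is Lipschitz, we get
$$f(\xi)=\frac d{dt}\Big|_{t=0}H(\xi+tX^*\xi)\quad\mbox{for every }\xi\in\V^* .$$
Let $\pi:\V\to\V_1=\W$ be the projection along the other $\V_k$, so that $\pi e^{\sigma N}=\pi$. For $\xi=\pi^*\zeta$, $\zeta\in\W^*$, we have
$$f(\xi)=\bar h(\bar q^*\zeta),\qquad
H(\xi+tX^*\xi)=\int_0^1\bar h\bigl(\zeta+t\,(\pi Xe^{\sigma N}|_\W)^*\zeta\bigr)\,d\sigma .$$
The norm $\bar h$ is differentiable at almost every $\zeta$. Differentiating in $t$ at such points gives
\begin{equation}\label{keyW}
\bar q(s)\cdot\bar h=L_{\bar X(s)}\bar h,\qquad \bar X(s)=\int_0^1\pi X(s)e^{\sigma N}|_\W\,d\sigma .
\end{equation}

Apply Lemma \ref{finite} again, now in the space $\W$ and to the curve $\bar q(s)^{-1}$. By \eqref{keyW}, the functions $f_s=\bar q(s)^{-1}\cdot\bar h$ and the curve $Y=\bar q^{-1}\bar X\bar q$ satisfy $L_{Y(s)}f_s=\bar h=f_0$. We obtain a finite-dimensional space $F'\ni\bar h$ with $\bar q(s)\in G(F')$ and $Y(s)\in\mathfrak g(F')$. Consequently $\bar X(s)\in\mathfrak g(F')$ as well.

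Fix $s$ and $i$. By Lemma \ref{similar}, both $\bar q$ and $\bar X$ preserve the decomposition of $\W$. On $\W_i$ they have the form $\bar q=\beta O$ and $\bar X=\nu+K$, where $\beta>0$, $O$ is orthogonal and $K$ is skew-symmetric for the same Euclidean structure. The variables in \eqref{keyW} separate, and all terms are homogeneous of degree one. Hence
$$\beta\,(O\cdot h_i)=\nu h_i+L_Kh_i\quad\mbox{on }\W_i^* .$$
Consider this equality in the space $L^2$ of the standard Gaussian measure on $\W_i^*$. Rotations preserve means and norms, so $L_Kh_i$ is orthogonal to $1$ and to $h_i$. Comparing means gives $\beta=\nu$. Comparing norms then gives $L_Kh_i=0$. Thus $O\cdot h_i=h_i$, and $qP_i=\beta P_i$.
\end{proof}

\begin{lemma}\label{aut}
If $L_KH=0$, then $[K,E]=[K,N]=0$, and $e^{sK}P=P$ for all $s$.
\end{lemma}

\begin{proof}
Let $\mathfrak k=\{K:L_KH=0\}$ be the Lie algebra of the compact group $\Aut\Omega$. Put $X_0=E-N$ and $X_1=E$. By \eqref{ends}, $L_{X_a}H=e^{aN}\cdot h$ for $a=0,1$. For $K\in\mathfrak k$, applying $e^{sK}$ yields \eqref{key} with
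$$q(s)=e^{-aN}e^{sK}e^{aN},\qquad X(s)=e^{sK}X_ae^{-sK}.$$
The group $\{q(s)\}$ is bounded, so all the numbers $\beta_i(s)$ in Lemma \ref{rigid} equal $1$. Thus $e^{sK}$ preserves both $P$ and $e^NP$. Hence $L_KL_{X_a}H=0$, and $[K,X_a]\in\mathfrak k$.

So $\mathfrak k$ is invariant under ${\rm ad}\,E$ and ${\rm ad}\,N$. The operator ${\rm ad}\,E$ is diagonalizable over $\R$, and its eigenvectors with nonzero eigenvalues are nilpotent matrices. But $\mathfrak k$ contains no nonzero nilpotent matrix. Therefore $[E,K]=0$. Then $[N,K]\in\mathfrak k$ maps each $\V_k$ into $\V_{k+1}$, so it is nilpotent and vanishes too.
\end{proof}

\subsection{End of the proof of Theorem \ref{thmain}}
Let the shape be constant. By \eqref{rescale} and Lemma \ref{alt}, for small $T>0$ we have
$$\D(T)=C(T)\Omega,\qquad C(T)=T^ER(T),$$
where $R$ is analytic at zero and $R(0)=1$. Differentiate $h_{\D(T)}=C(T)\cdot H$ in $T$, act by $C^{-1}$, and multiply by $T$. Since $C^{-1}e^{TA}=R^{-1}e^{A_T}T^{-E}$ and $T^{-E}\cdot h=h/T$, the result is
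\begin{equation}\label{right}
R^{-1}e^{A_T}\cdot h=L_XH,\qquad X=R^{-1}ER+TR^{-1}\dot R .
\end{equation}
Also, \eqref{rescale} gives $L_{A_T}h_{\Omega(T)}=e^{A_T}\cdot h-h$. With $\widetilde A=R^{-1}A_TR$, this becomes
\begin{equation}\label{shift}
L_{\widetilde A}H=R^{-1}e^{A_T}\cdot h-R^{-1}\cdot h .
\end{equation}
In particular, $R^{-1}\cdot h=L_{X-\widetilde A}H$. All the matrices here are analytic at $T=0$, and the identities hold there by continuity.

Apply Lemma \ref{rigid} with $a=0$, $q=R^{-1}$, and then with $a=1$, $q=e^{-N}R^{-1}e^{A_T}$. Fixing one small $T>0$ from now on, we obtain numbers $\alpha_i,\beta_i>0$ such that
\begin{equation}\label{scal}
R^{-1}P_i=\alpha_iP_i,\qquad R^{-1}e^{A_T}P_i=\beta_ie^NP_i .
\end{equation}

Let $H_i$ be the support function of $\Omega_i=\int_0^1e^{tN}P_i\,dt$. Then $H=\sum H_i$, and \eqref{ends} holds for each pair $H_i,h_i$. Therefore \eqref{shift} and \eqref{scal} give
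\begin{equation}\label{sum}
\sum_iL_{K_i}H_i=0,\qquad\mbox{where}\quad K_i=\widetilde A-\alpha_iN-\lambda_iE,\quad \lambda_i=\beta_i-\alpha_i .
\end{equation}

We claim that each term of this sum is zero. The function $e^{tN}\cdot h_i$ is invariant under translations by $(e^{tN}\W_i)^\perp$, so its Fourier transform is supported in $e^{tN}\W_i$. Hence the Fourier transform of $H_i$ is supported in the closed set
$$\Gamma_i=\bigcup_{0\le t\le1}e^{tN}\W_i .$$
The same is true for $L_{K_i}H_i$, because $L_{K_i}$ is a differential operator with polynomial coefficients. The $\V_1$-component of $e^{tN}w$, $w\in\W$, equals $w$, so $\Gamma_i\cap\Gamma_j=\{0\}$ for $i\ne j$. By \eqref{sum}, the Fourier transform of $L_{K_i}H_i$ is supported at the origin. Thus $L_{K_i}H_i$ is a polynomial. It is also even and positively homogeneous of degree one, so it vanishes.

It follows that $e^{sK_i}$ preserves $\Omega_i$, and hence its span $\V^i=\bigoplus_kN^{k-1}\W_i$. In particular, $K_i$ has imaginary spectrum on $\V^i$. Apply Lemma \ref{aut} to the Brunovsky system $(N,P_i)$ in $\V^i$. It shows that $e^{sK_i}P_i=P_i$ and that $K_i$ commutes with $E$ and $N$ on $\V^i$.

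The spaces $\V^i$ span $\V$ but need not be independent, so we group them. Put $\widetilde N=[E,\widetilde A]$. On $\V^i$ we have
$$\widetilde N=\alpha_iN,\qquad \widetilde A-\widetilde N=\lambda_iE+K_i .$$
For each value $\lambda$ among the $\lambda_i$, let
$$\V^{(\lambda)}=\sum_{\lambda_i=\lambda}\V^i,\qquad P^{(\lambda)}=\sum_{\lambda_i=\lambda}\alpha_iP_i .$$
The space $\V^{(\lambda)}$ is the direct sum of the spaces $\V^{(\lambda)}_k=\sum_{\lambda_i=\lambda}N^{k-1}\W_i\subset\V_k$. All eigenvalues of $\widetilde A-\widetilde N$ on $\V_k^{(\lambda)}$ have real part $k\lambda$. So, for fixed $k$, the spaces $\V_k^{(\lambda)}$ are independent, and $\V=\bigoplus_\lambda\V^{(\lambda)}$.

The operator $\widetilde N$ maps $\V_k^{(\lambda)}$ onto $\V_{k+1}^{(\lambda)}$. The operator $K=\widetilde A-\widetilde N-\lambda E$ agrees with $K_i$ on each $\V^i$ with $\lambda_i=\lambda$. Hence it commutes with $E$ and $\widetilde N$ on $\V^{(\lambda)}$, and $e^{sK}P^{(\lambda)}=P^{(\lambda)}$. Since $R^{-1}P=\sum_\lambda P^{(\lambda)}$, the system $(\widetilde A,R^{-1}P)$ is a product of twisted Brunovsky systems.

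This property survives multiplication of the matrix and the control set by a positive number, as well as gauge transformations. Finally,
$$(C^{-1}AC,\;C^{-1}P)=(T^{-1}\widetilde A,\;T^{-1}R^{-1}P).$$
So $(A,P)$ is a product of twisted Brunovsky systems, and Theorem \ref{thmain} is proved.

\subsection{Consequences and examples}
We now prove Corollary \ref{cor}.

(i) The operator \eqref{twist} is block triangular, with diagonal blocks $k\lambda+K|_{\V_k}$. The spectrum of $K$ is imaginary, since $e^{tK}$ preserves $\Omega$. It remains to note that $\dim\V_k$ is the number of Brunovsky indices that are at least $k$, and that the indices of a product are those of its factors.

(ii) If $m=1$ and the shape is constant, then there is one factor and all the $\V_k$ are lines. So $K=0$, and the eigenvalues are $\lambda,\dots,n\lambda$. Conversely, controllable single-input pairs with the same characteristic polynomial are gauge equivalent, and $N+\lambda E$ has this spectrum.

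(iii) If ellipsoids occur infinitely often in bounded time, then the shape is constant and $\Omega$ is an ellipsoid. The identity component of $\Aut\Omega$ acts irreducibly on $\V$, and it preserves $\W$ by Lemma \ref{aut}. Hence $\W=\V$, $N=0$ and $P=\Omega$. An ellipsoid is indecomposable, so there is one factor, and $A=\lambda+K$. The converse is immediate.

The following two examples show that isolated coincidences of shapes do occur in the situation of Theorem \ref{thmain}(b).

For the oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$, $|u|\le1$, the set $\D(j\pi)$ is a disk for every positive integer $j$. By Corollary \ref{cor}(ii) the shape is not constant. So the restriction to bounded time intervals is needed.

A moving shape can even return to its value at birth. Let $\theta_0,\theta_1,\dots$ be independent random variables, uniform on $[0,1]$, and let $y=\sum_{j\ge1}2^{-j}\theta_j$. This is the distribution of Fabius \cite{Fab}, for which $y+\theta_0$ has the same law as $2y$. Consider
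$$\dot x_1=u_1,\qquad \dot x_2=x_1+u_2,\qquad h_U(\xi)={\mathbf E}\,|\xi_1+y\xi_2| .$$
Here $S(0)=\Sh U$, and
$$h_{\D(1)}(\xi)={\mathbf E}\,|\xi_1+(y+\theta_0)\xi_2|=h_U(\xi_1,2\xi_2).$$
Thus $S(1)=S(0)$. Yet the shape is not constant: when $\W=\V$, a product of twisted Brunovsky systems has a semisimple matrix, while here $A$ is a nonzero nilpotent.

\section{Non-autonomous case}
The classification uses time-invariance through \eqref{shift}, and we do not extend it to variable coefficients. The alternative between constant and moving shapes does extend.

\begin{theorem}\label{thmain2}
Let $A(t)$ and $B(t)$ in \eqref{syst} be real analytic on $[0,\infty)$, with $B(t)$ injective for all $t$, and let $U=-U$ be a fixed convex body. Suppose that $\D(T)$ has nonempty interior for $T>0$. Then $S(T)=\Sh\D(T)$ extends continuously to $T=0$, and it either is constant or satisfies \eqref{lower} at every $T_0\ge0$.
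\end{theorem}

\begin{proof}
We use the reduction of \cite{GO} and the filtration dual to the one considered there. A change of variables by the fundamental matrix preserves shapes and makes $A=0$. Write $B(t)=\sum_jt^jB_j$ near zero. By analyticity and the assumption on $\D(T)$, the images of the $B_j$ span $\V$. Choose subspaces $\V_k$, some possibly zero, such that $\V_1\oplus\dots\oplus\V_k=\sum_{j<k}B_j\R^m$, and let $E=k$ on $\V_k$.

The $\V_k$-component of $B(t)$ has the form $t^{k-1}b_k(t)$, where $b_k$ is analytic and $b_k(0)$ maps onto $\V_k$. Hence
$$T^{-E}\D(T)=\int_0^1M(T,t)U\,dt,\qquad M(T,t)=T^{1-E}B(Tt)=\sum_kt^{k-1}b_k(Tt).$$
The maps $M(T,t)$ are analytic, and they are injective even at $T=0$, because $b_1(0)=B_0$. The integral at $T=0$ is a body, because each $b_k(0)$ is onto. Now apply Lemma \ref{alt}.
\end{proof}

Smooth coefficients are not enough. Take $A=0$, a square $U\subset\R^2$, and let $B(t)$ be the rotation through a smooth angle that vanishes for $t\le1$ and strictly increases afterwards. Then $\D(T)$ is a parallelogram exactly when $T\le1$.

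\end{document}
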